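# Asymptotic Locality of Global Stochastic Interaction in Directed Acyclic Networks of Log-Linear Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ay (2002) proved that in a two-layer network the natural gradient of the global stochastic interaction equals the local field in which each neuron increases the information it receives from its parents. We extend this equivalence, in asymptotic form, to arbitrary directed acyclic graphs. If the internal neurons are binary and logistic with bias, the two fields are identical only in the two-layer case. Nevertheless, almost every local trajectory stays at bounded distance from exactly one global trajectory. This correspondence is a $C^1$-conjugacy, and both trajectories converge doubly exponentially fast to the same strict local maximizer of the interaction. For log-linear neurons with arbitrary finite state sets, every trajectory of either flow whose limit is deterministic and uses all internal states stays at bounded distance from a trajectory of the other flow. For logistic neurons with bias and generic initial weights, we also construct a learning process, run in synchronized rounds, in which each neuron observes only its own output and which converges almost surely to a strict local maximizer. Examples show that the statement about almost every trajectory can fail with three states, without a bias, or with the roles of the two flows exchanged.

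*Key words and phrases.* Stochastic interaction, natural gradient, local learning, directed acyclic networks, asymptotic equivalence.

## 1 Introduction

According to the hypothesis of invariant maximization of interaction (Ay, 2002), learning increases the stochastic interaction, or multi-information, of all neurons of a network. A single neuron, however, has access only to its own inputs and output. The hypothesis therefore raises a question that Ay also asked of the Infomax principle of Linsker (1988): does the global principle agree with what the neurons can optimize locally?

Ay's main theorem (2002, Theorem 3.8) gives a positive answer for *simple* networks, which consist of an input layer and an output layer. There, following the natural gradient (Amari, 1998) of the interaction is the same as letting each neuron follow the natural gradient of its mutual information with its parents. Ay left open the analysis of a network with hidden neurons as a whole, and the construction of locally adapted stochastic processes that optimize its interaction (2002, Section 4.2 (i)).

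One half of his argument has since been extended. The Fisher matrix of any Bayesian network with separately parametrized neurons is block diagonal (Ay, 2020; Várady, Volpi, Malagò, & Ay, 2022). This localizes the metric, but not the differential of the interaction, because a hidden neuron affects the information received by all its descendants. Gradient methods for general acyclic graphs account for such effects through signals from downstream (Williams, 1992; Schulman, Heess, Weber, & Abbeel, 2015; Wadayama, 2026). To our knowledge, no earlier result compares the local and the global learning trajectories in a network with hidden neurons.

We make this comparison for log-linear neurons on an arbitrary directed acyclic graph with an arbitrary input distribution. The result is strongest for binary logistic neurons with bias, a class that contains sigmoid belief networks (Neal, 1992) and binary networks with unrestricted positive kernels. For this class, local learning is conjugate to global learning on an open set of initial parameters of full measure, and corresponding trajectories remain at bounded distance for all positive times (Theorem 3.5). For the same class we construct a process of the kind Ay asked for, with optimization understood as convergence to a strict local maximizer (Theorem 3.7).

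Two facts drive the proof. First, the non-local part of the natural gradient stays bounded as long as no state of a neuron dies out, however singular the Fisher matrix becomes, while the local part grows exponentially. Second, for generic weights, local learning of the bias prevents the states of a binary neuron from dying out, even while its ancestors are still learning.

Section 2 fixes the setting. Section 3.1 computes the non-local part of the gradient, Section 3.2 states the main theorem, Section 3.3 treats the stochastic process, and Section 3.4 gives counterexamples to stronger statements. Section 4 discusses earlier work and open problems. The propositions and theorems are proved in the Appendix.

## 2 Preliminaries: Local and Global Learning on Directed Acyclic Graphs

**(i) Networks:** Let $N=(V,E)$ be a finite directed acyclic graph. We write $\mathrm{pa}(v)$ for the parents of a neuron $v$ and $\mathrm{de}(v)$ for its descendants, not counting $v$. The *periphery* $\partial$ consists of the neurons without parents, and $J:=V\setminus\partial\neq\emptyset$ is the set of *internal* neurons. The network is *simple* if $\mathrm{pa}(v)\subset\partial$ for all $v$.

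Each neuron has a finite state set $\Omega_v$, with $|\Omega_v|\ge2$ for $v\in J$. For $A\subset V$, the variable $X_A$ is the configuration on $A$, with values in $\Omega_A:=\prod_{v\in A}\Omega_v$. We fix a distribution $p^\partial$ on $\Omega_\partial$. The distributions on $\Omega_V$ with this marginal form the convex set $\mathcal C(p^\partial)$. Those that factorize according to $N$ form the closed subset $\mathcal C(N,p^\partial)$.

**(ii) Parametrizations:** For $v\in J$, let $\mathcal X_v$ be the set of parent configurations that can occur, that is, the projection of $\operatorname{supp}p^\partial\times\Omega_J$ to $\Omega_{\mathrm{pa}(v)}$. The neuron has a strictly positive kernel $k_v(y\,|\,x)$, $x\in\mathcal X_v$, $y\in\Omega_v$. It depends on a parameter $\theta_v$ in an open subset $\Theta_v$ of a finite-dimensional vector space, and $\theta_v\mapsto k_v$ is a smooth immersion. For $\theta\in\Theta:=\prod_{v\in J}\Theta_v$ we set

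$$p_\theta(\omega):=p^\partial(\omega_\partial)\prod_{v\in J}k_v(\omega_v\,|\,\omega_{\mathrm{pa}(v)}).$$

The distributions of $X_{\mathrm{pa}(v)}$ and of $X_v$ under $p_\theta$ are denoted by $\pi_v$ and $q_v$.

**(iii) The two learning fields:** The *stochastic interaction* is $I^V:=\sum_{v\in V}H(X_v)-H(X_V)$, where $H$ is the entropy. With the mutual informations $I_v:=I(X_v;X_{\mathrm{pa}(v)})$, the chain rule gives (Ay, 2002, Proposition 3.6)

$$I^V=\mathit{const}+\sum_{v\in J}I_v\qquad\text{on }\mathcal C(N,p^\partial).\tag{1}$$

Let $G$ be the Fisher matrix of $\theta\mapsto p_\theta$, let $G_v$ be its diagonal block for $v$, and let $\nabla_v$ be the ordinary gradient in $\theta_v$. *Global learning* and *local learning* are the flows of

$$F^{glob}:=G^{-1}\nabla I^V\qquad\text{and}\qquad F^{loc}:=\big(G_v^{-1}\nabla_vI_v\big)_{v\in J}.$$

**Remark 2.1.** The component $F^{loc}_v$ is determined by $\theta_v$ and by the distribution $\pi_v$ of the signals arriving at $v$. Ay's Theorem 3.8 states that $F^{glob}=F^{loc}$ in simple networks, where in addition $\pi_v$ is constant.

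## 3 Equivalence of Local and Global Learning

### 3.1 The Non-Local Part of the Natural Gradient

For functions $f,g$ on $\mathcal X_v\times\Omega_v$, put

$$\langle f,g\rangle_v:=\sum_{x\in\mathcal X_v}\pi_v(x)\,\mathrm{Cov}_{k_v(\cdot|x)}\big(f(x,\cdot),g(x,\cdot)\big).$$

The scores $s_{v,i}:=\partial\ln k_v/\partial\theta_{v,i}$ satisfy $(G_v)_{ij}=\langle s_{v,i},s_{v,j}\rangle_v$. Hence

$$P_vf:=G_v^{-1}\big(\langle s_{v,i},f\rangle_v\big)_i$$

is the coefficient vector of the least-squares fit of $f$ by the scores. With the Kullback-Leibler divergence $D(\cdot\|\cdot)$, we define the *downstream information*

$$Q_v(x,y):=\sum_{w\in\mathrm{de}(v)}\mathbb E_\theta\Big[D\big(k_w(\cdot\,|\,X_{\mathrm{pa}(w)})\,\big\|\,q_w\big)\;\Big|\;X_{\mathrm{pa}(v)}=x,\ X_v=y\Big].\tag{2}$$

**PROPOSITION 3.1.** *For every directed acyclic network and every parametrization as in Section 2, the matrix $G$ is block diagonal, and*

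$$F^{loc}_v=P_v(\ln k_v-\ln q_v),\qquad F^{glob}_v=F^{loc}_v+P_vQ_v .$$

In a simple network the sums (2) are empty, and we recover Ay's theorem. To control $P_vQ_v$ in other networks, we specify the neurons.

**DEFINITION 3.2.** An internal neuron $v$ is *log-linear* if $\Theta_v$ is a non-zero linear space of functions on $\mathcal X_v\times\Omega_v$, containing no non-zero function of $x$ alone, and

$$k_v(y\,|\,x)=\frac{e^{\theta_v(x,y)}}{\sum_{y'}e^{\theta_v(x,y')}}.$$

It is *logistic with bias* if, moreover, $\Omega_v=\{0,1\}$, $|\mathcal X_v|\ge2$, and $\theta_v(x,y)=y\,h_v(x)$, where $h_v$ ranges over a linear space $\mathcal H_v$ that contains the constants and separates the points of $\mathcal X_v$.

In the second case we identify $\theta_v$ with $h_v$. Then $k_v(1\,|\,x)=\sigma(h_v(x))$, where $\sigma(z):=1/(1+e^{-z})$. The main examples of $\mathcal H_v$ are the affine functions of numerically coded parent states, and the space of all functions on $\mathcal X_v$. Outside finitely many hyperplanes of $\mathcal H_v$, the function $h_v$ is injective.

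All function spaces, including $\Theta$, carry the maximum norm $\|\cdot\|$.

**PROPOSITION 3.3.** *Let all internal neurons be log-linear. Then $F^{loc}_v=\theta_v-P_v\ln q_v$, and there are constants $\chi_v$, depending only on the space $\Theta_v$, such that*

$$\big\|F_v^{glob}-F_v^{loc}\big\|\le\chi_v\sum_{w\in\mathrm{de}(v)}\ln\frac1{\min_yq_w(y)}\qquad\text{on all of }\Theta.\tag{3}$$

*Both flows exist for all real times. For a logistic neuron with bias, local learning reads*

$$\dot h_v(x)=h_v(x)-\ell_v,\qquad \ell_v:=\ln\frac{q_v(1)}{q_v(0)}.\tag{4}$$

The next statement shows that Ay's identity cannot be extended literally.

**PROPOSITION 3.4.** *Let all internal neurons be logistic with bias. Then $F^{glob}=F^{loc}$ on all of $\Theta$ if and only if $N$ is simple.*

### 3.2 The Asymptotic Locality of Learning

We call $p\in\mathcal C(p^\partial)$ *crisp* if $X_J$ is $p$-almost surely a function of $X_\partial$, and every internal neuron takes each of its states with positive probability. A trajectory $\theta(t)$ *has the limit* $p$ if $p_{\theta(t)}\to p$ as $t\to\infty$. It *has the direction* $u$ if $e^{-t}\theta(t)\to u$. Two trajectories *shadow* each other if their distance in $\Theta$ is bounded for $t\ge0$.

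We write $\Lambda_t$ for the local flow, $\Gamma_t$ for the global flow, and $\|\cdot\|_G$ for the Fisher norm. Constants in asymptotic estimates may depend on the trajectory.

**THEOREM 3.5.** *Let $N$ be any directed acyclic network, let $p^\partial$ be any input distribution, and let all internal neurons be log-linear.*

*(i) Every trajectory of either flow that has a crisp limit $p$ is shadowed by a trajectory of the other flow. The two have a common direction, and along both the total variation distance to $p$ is $O(\exp(-ce^t))$ for some $c>0$. The limit $p$ is a strict local maximizer of $I^V$ in $\mathcal C(p^\partial)$, and hence in $\mathcal C(N,p^\partial)$.*

*(ii) There is a finite union $Z\subset\Theta$ of linear hyperplanes with the following property. Let $U^{loc}$ and $U^{glob}$ be the sets of initial points whose trajectories under the respective flow have a crisp limit and a direction outside $Z$. These sets are open and invariant, and there is a $C^1$-diffeomorphism*

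$$\Phi:U^{loc}\to U^{glob}\qquad\text{with}\qquad\Phi\circ\Lambda_t=\Gamma_t\circ\Phi\quad\text{for all }t\in\mathbb R.$$

*For $\theta\in U^{loc}$, the only global trajectory that shadows $\Lambda_t\theta$ is $\Gamma_t\Phi(\theta)$. If $p$ is their common limit, then for each $v\in J$*

$$\limsup_{t\to\infty}\big\|\big(\Gamma_t\Phi(\theta)-\Lambda_t\theta\big)_v\big\|\le\chi_v\sum_{w\in\mathrm{de}(v)}\ln\frac1{\min_yp(X_w=y)}.\tag{5}$$

*Along both trajectories,*

$$\|F^{glob}-F^{loc}\|_G=O(e^{-t})\,\|F^{loc}\|_G,\tag{6}$$

*and $I^V$ is eventually strictly increasing.*

*(iii) If all internal neurons are logistic with bias, then $\Theta\setminus U^{loc}$ has Lebesgue measure zero.*

In a simple network the two flows coincide and $\Phi$ is the identity. The theorem can be summarized as follows.

*In any feed-forward network of logistic neurons with bias, local learning almost always follows a trajectory of global learning, with an error that stays bounded while the parameters grow exponentially.*

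A symmetry of the input can replace the bias.

**EXAMPLE 3.6. (NETWORKS OF PERCEPTRONS)** Let all neurons have states $\pm1$, and let $\theta_v(x,y)=\frac y2\sum_i\theta_v^ix_i$, as for the perceptron of Ay (2002, Example 3.9). Assume $p^\partial(-\omega)=p^\partial(\omega)$. Then $p_\theta$ is invariant under reversal of all signs, so every $q_v$ is uniform. Proposition 3.3 gives $\Lambda_t\theta=e^t\theta$. For almost every $\theta$, no weighted sum $\sum_i\theta^i_vx_i$ vanishes on $\mathcal X_v$. The limit is then deterministic with uniform marginals, and hence crisp. Thus the conclusion of Theorem 3.5 (iii) holds here too, for every graph.

### 3.3 A Locally Adapted Learning Process

The only statistic in (4) is the log-odds $\ell_v$ of the neuron's own activity. We estimate it by inverse binomial sampling (DeGroot, 1959; van Opheusden, Acerbi, & Ma, 2020).

Fix a step size $\eta>0$. In round $n=0,1,2,\dots$ the network draws independent samples from $p_{\theta_n}$ until each internal neuron has taken both states. Neuron $v$ records its first state $y$ in this round and the number $\tau\ge1$ of samples preceding its first change of state. At the end of the round it updates

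$$h_{v,n+1}(x):=(1+\eta)\,h_{v,n}(x)-\eta\,\hat\ell_{v,n},\qquad\hat\ell_{v,n}:=(2y-1)\Big(1+\frac12+\dots+\frac1\tau\Big).\tag{7}$$

The common division of time into rounds is the only coordination between the neurons.

**THEOREM 3.7.** *Let $N$ be any directed acyclic network whose internal neurons are logistic with bias. Let $\eta>0$, and let each initial function $h_{v,0}$ be injective on $\mathcal X_v$. Then, almost surely, $p_{\theta_n}$ converges to a crisp distribution, which is a strict local maximizer of $I^V$ in $\mathcal C(p^\partial)$. The total variation error is $O(\exp(-c(1+\eta)^n))$ with $c>0$, and there is a point $\theta^*\in\Theta$ such that*

$$\big\|\theta_n-\Gamma_{n\ln(1+\eta)}\theta^*\big\|=O(n).$$

*The limit, the point $\theta^*$, and the constants are random.*

No condition is imposed on the initial biases, and the step size need not decrease.

### 3.4 The Limits of the Equivalence

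The following examples use the chain $v_0\to v_1\to v_2$, with $H_2$ denoting the binary entropy function. The first two show that neither binary states nor the bias can be dropped from Theorem 3.5 (iii).

**EXAMPLE 3.8. (THREE STATES)** Let $v_0$ be uniform on $\{1,2,3\}$. Let $v_1$ have the same state set and an unrestricted positive kernel $k$, with marginal $q$. Let $v_2$ be logistic with $h\in\mathbb R^3$. We use as coordinates $\alpha:=\ln\frac{k(1|1)}{k(2|1)}$ and the eight *gaps*

$$\ln\frac{k(2|1)}{k(3|1)},\qquad\ln\frac{k(3|x)}{k(y|x)}\quad(x=2,3;\ y=1,2),\qquad h(1),\quad-h(2),\quad-h(3).$$

By Proposition 3.3, under local learning the derivative of each coordinate is the coordinate itself minus the corresponding log-odds of the marginal.

Let $g$ be the smallest gap, and consider the region $|\alpha|\le1$, $g\ge M$, with $M$ large. There $q=\frac13(\sigma(\alpha),\sigma(-\alpha),2)+O(e^{-g})$, and the marginals of both internal neurons are bounded away from zero. So each gap grows at least at half its own size, and $\dot\alpha=\alpha-\ln\frac{q(1)}{q(2)}=O(e^{-g})$.

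A trajectory starting in the open set $|\alpha|<\frac12$, $g>M$ therefore stays in the region, satisfies $g(t)\ge Me^{t/2}$, and has $\alpha(t)\to\alpha^*\in[-1,1]$. When all gaps are infinite,

$$I^V=H_2(1/3)+H_2(\sigma(\alpha)/3),$$

which is strictly increasing in $\alpha$. The limit is not a local maximizer.

**EXAMPLE 3.9. (NO BIAS)** Let $v_0$ be uniform on $\{1,2\}$, let $v_1$ be binary with $k(1\,|\,x)=\sigma(\vartheta x)$, $\vartheta\in\mathbb R$, and let $v_2$ be logistic with bias. The function $I_{v_1}(\vartheta)$ is positive for $\vartheta\ne0$ and tends to zero at $0$ and at $\pm\infty$. If $\vartheta(0)\neq0$, the one-dimensional gradient flow for $\vartheta$ thus converges to a critical point $\vartheta^*\neq0$.

By Lemma 5.5 below, $v_2$ tends to the copy or the negation of $v_1$ whenever its initial function is injective. With $v_2$ fixed in this way, $I^V=I_{v_1}(\vartheta)+H_2(q(\vartheta))$, where $q(\vartheta)=\frac12(\sigma(\vartheta)+\sigma(2\vartheta))$. The derivative at $\vartheta^*$ is non-zero, because $q'>0$ and $q(\vartheta^*)\ne\frac12$. For almost every initial point, the limit is therefore not a local maximizer, even within the closure of the model.

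**EXAMPLE 3.10. (EXCHANGING THE FLOWS)** Let $v_0$ be binary with $p^\partial(1)=\frac1{10}$, and let $v_1,v_2$ be logistic with bias. Every crisp distribution has $I^V=2H_2(\frac1{10})<0.66$. If $v_1$ is a fair coin and $v_2$ nearly copies it, then $I^V$ is close to $\ln2>0.69$. So the open set $\{I^V>0.66\}\subset\Theta$ is non-empty. No global trajectory starting there has a crisp limit. Hence $U^{glob}$ does not have full measure, and almost every local trajectory from this set ends with less interaction than it started with.

## 4 Discussion

### 4.1 More on Ay's Work and Its Successors

Ay's theorem allows arbitrary parametrizations but only simple graphs. Theorem 3.5 allows arbitrary graphs but requires log-linear neurons, and it replaces the identity of the fields by a conjugacy of the flows. Proposition 3.4 shows that the identity has to be given up. Examples 3.8 and 3.9 show that some restriction on the neurons is needed.

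The ingredients of Proposition 3.1 are known. The block structure is that of Ay (2020) and Várady et al. (2022). The formula for the differential is a likelihood-ratio calculation as in Williams (1992) and Schulman et al. (2015), and the least-squares form of the natural gradient appears in Kakade (2001). Ay, van Oostrum, and Datar (2025) compare the natural gradients of a different pair of objectives, the evidence and its lower bound.

Maximizers of the interaction were studied by Ay and Knauf (2006), and nearly deterministic systems produced by temporal information maximization by Wennekers and Ay (2005). Our proof that crisp distributions are local maximizers is the familiar argument from the infinite slope of the entropy (compare Matúš, 2007).

The linear term in Proposition 3.3 reflects the linearity of divergence gradient flows in affine coordinates (Fujiwara & Amari, 1995). The uniform bound on weighted projections is due to Dikin, Stewart (1989), and Todd (1990); we use the form given by Ben-Tal and Teboulle (1990). Integrating a differential equation backwards from infinity is a classical method in the theory of asymptotic equivalence (Coppel, 1965).

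The new results are Theorems 3.5 and 3.7, together with Proposition 3.4 and the examples. The main difficulty is that hidden neurons make some parent configurations of their children extremely rare. Lemmas 5.3 and 5.4 control the effect of these configurations.

### 4.2 Some Problems and Comments

**(i) Quality of the maximizer:** Our results concern local maximizers, and Example 3.10 shows that local learning can miss every global one. By (4), local learning rescales the weights of a logistic neuron and adapts its bias, so the initial weights largely determine the limit. It would be useful to know how much interaction is reached from a random initialization.

**(ii) Other global trajectories:** We do not describe global trajectories without a crisp limit. In Example 3.10, a hidden neuron raises the interaction by supplying noise that its child can share. It remains open which networks and input distributions exclude this behaviour.

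**(iii) Asynchronous learning:** The rounds in (7) can be long while some neuron is nearly constant. A version in which each neuron updates on its own clock would remove the remaining coordination.

## 5 Appendix: Proofs

**PROOF OF PROPOSITION 3.1.** Put $\mathrm{nd}(v):=V\setminus(\{v\}\cup\mathrm{de}(v))$. Given $X_{\mathrm{nd}(v)}$, the variable $X_v$ has distribution $k_v(\cdot\,|\,X_{\mathrm{pa}(v)})$. Hence

$$\mathbb E_\theta[s_{v,i}\,|\,X_{\mathrm{nd}(v)}]=0.\tag{8}$$

If $w\in\mathrm{nd}(v)$, then $\mathrm{pa}(w)\subset\mathrm{nd}(v)$. Of two distinct internal neurons, at least one is a non-descendant of the other, so (8) shows that their scores are orthogonal. Thus $G$ is block diagonal.

Now differentiate $I_w=\mathbb E_\theta[\ln k_w-\ln q_w]$. The derivatives of $\ln k_w$ and $\ln q_w$ have mean zero, and therefore

$$\frac{\partial I_w}{\partial\theta_{v,i}}=\mathbb E_\theta\big[s_{v,i}\,(\ln k_w-\ln q_w)\big].$$

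For $w=v$ this equals $\langle s_{v,i},\ln k_v-\ln q_v\rangle_v$. For $w\in\mathrm{nd}(v)$ it vanishes by (8). For $w\in\mathrm{de}(v)$, the score $s_{v,i}$ is a function of $X_{\mathrm{nd}(w)}$, and conditioning on $X_{\mathrm{nd}(w)}$ replaces $\ln k_w-\ln q_w$ by the divergence in (2). The descendants therefore contribute $\langle s_{v,i},Q_v\rangle_v$ in total. The claim follows from (1). □

For a log-linear neuron $v$, fix an ordering of $\Omega_v$. For a triple $r=(x,y,y')$ with $y<y'$, put

$$\delta_rf:=f(x,y)-f(x,y'),\qquad\rho_r:=\pi_v(x)\,k_v(y|x)\,k_v(y'|x)>0.$$

The usual pairwise formula for a covariance gives

$$\langle f,g\rangle_v=\sum_r\rho_r\,\delta_rf\,\delta_rg.\tag{9}$$

The following lemma is the representation of Ben-Tal and Teboulle (1990).

**LEMMA 5.1.** *For a log-linear neuron $v$ there are finitely many sets $B$ of triples, numbers $c_B>0$, and linear maps $P_B$, all depending only on the space $\Theta_v$, such that*

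$$P_v=\sum_B\mu_BP_B,\qquad\mu_B=\frac{c_B\prod_{r\in B}\rho_r}{\sum_{B'}c_{B'}\prod_{r\in B'}\rho_r}.$$

*In particular, $\|P_vf\|\le\chi_v\|f\|$ with $\chi_v:=\max_B\|P_B\|$.*

**PROOF.** Let $f_1,\dots,f_d$ be a basis of $\Theta_v$. The matrix $A:=(\delta_rf_i)_{r,i}$ has rank $d$ by Definition 3.2. The score in direction $f_i$ differs from $f_i$ by a function of $x$. By (9), the coordinates of $P_vf$ are

$$(A^\top\rho A)^{-1}A^\top\rho\,\delta f,\qquad\rho:=\mathrm{diag}(\rho_r).$$

Let $A^{(i)}$ be $A$ with its $i$-th column replaced by $\delta f$. By Cramer's rule and the Cauchy-Binet formula, the $i$-th coordinate is

$$\frac{\sum_B\det A_B\,\det A^{(i)}_B\prod_{r\in B}\rho_r}{\sum_B(\det A_B)^2\prod_{r\in B}\rho_r}.$$

Here $B$ runs over the sets of $d$ rows with $\det A_B\neq0$. Take $c_B=(\det A_B)^2$, and let $P_Bf$ have the coordinates $A_B^{-1}(\delta f)_B$. □

**PROOF OF PROPOSITION 3.3.** The map $P_v$ fixes $\Theta_v$ and annihilates functions of $x$ alone. Hence $P_v\ln k_v=\theta_v$. Every distribution $\nu$ on $\Omega_w$ satisfies $0\le D(\nu\|q_w)\le\ln(1/\min q_w)$, so Proposition 3.1 and Lemma 5.1 give (3).

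Since $\min q_w\ge e^{-2\|\theta\|}/|\Omega_w|$, both fields grow at most linearly. They are smooth, so their flows are complete.

For a logistic neuron with bias, $\ln q_v(y)=\ln q_v(0)+y\ell_v$, and the function $y\ell_v$ belongs to $\Theta_v$. This gives (4). □

**PROOF OF PROPOSITION 3.4.** The simple case follows from Proposition 3.1. If $N$ is not simple, some internal neuron $v$ has a child $w$. Let $h_v$ be a constant $b$, and set the parameters of all internal neurons other than $v$ and $w$ to zero. Then $I_w$ is the only non-zero summand in (1), and $X_v$ is independent of the other parents of $w$.

Choose an injective $h_w$, shift it so that it is positive at one point and negative at all others, and multiply it by a large number. Of the two numbers $A_y:=p_\theta(X_w=1\,|\,X_v=y)$, which do not depend on $b$, one is then close to zero and the other is close to a positive constant. So $A_0\ne A_1$. With $z=\sigma(b)$,

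$$I_w=H_2\big(zA_1+(1-z)A_0\big)-\text{an affine function of }z,$$

which is strictly concave in $z$. Thus $\nabla_v(I^V-I_v)\neq0$ for some $b$. □

From now on all internal neurons are log-linear. We write either field as

$$F(\theta)=\theta+R(\theta),\qquad R^{loc}_v=-P_v\ln q_v,\qquad R^{glob}_v=P_v(Q_v-\ln q_v).$$

For a crisp distribution $p$, define the *margin*

$$m_p(\theta):=\min\big\{\theta_v(x,y)-\theta_v(x,y')\;:\;v\in J,\ p(X_{\mathrm{pa}(v)}=x,X_v=y)>0,\ y'\ne y\big\}.$$

It is positively homogeneous and has Lipschitz constant at most $2$. Let $\Delta_p:=\{m_p>0\}$, and let $\Delta$ be the union of these open cones over all crisp $p$.

**LEMMA 5.2.** *Let $p$ be crisp.*

*(a) The total variation distance from $p_\theta$ to $p$ is at most a constant times $e^{-m_p(\theta)}$. Conversely, $p_\theta\to p$ implies $m_p(\theta)\to\infty$.*

*(b) There are $M,K$ such that on $\{m_p\ge M\}$ all $q_v(y)$ are bounded away from zero and $\|R\|\le K$ for both fields.*

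*(c) The distribution $p$ is a strict local maximizer of $I^V$ in $\mathcal C(p^\partial)$.*

**PROOF.** Let $X_J=f(X_\partial)$ under $p$. For $p'\in\mathcal C(p^\partial)$ and $\omega\in\operatorname{supp}p^\partial$, put $\varepsilon_\omega:=p'(X_J\ne f(\omega)\,|\,X_\partial=\omega)$. The total variation distance from $p'$ to $p$ is $\varepsilon=\sum_\omega p^\partial(\omega)\varepsilon_\omega$.

If $p'=p_\theta$, then $1-\varepsilon_\omega$ is the product of the kernel values $k_v(y|x)$ at the configuration $(\omega,f(\omega))$. So $\varepsilon_\omega$ lies between the maximum and the sum of the corresponding numbers $1-k_v(y|x)$. Together with

$$\frac1{k_v(y|x)}-1=\sum_{y'\neq y}e^{\theta_v(x,y')-\theta_v(x,y)},$$

this proves (a). Part (b) follows from (a), Lemma 5.1, and (3).

For (c), we use that on $\mathcal C(p^\partial)$

$$I^V=\mathit{const}+\sum_{v\in J}H(X_v)-H(X_J\,|\,X_\partial).$$

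The internal marginals of $p$ are strictly positive, so their entropies change by $O(\varepsilon)$ from $p$ to $p'$. The conditional entropy vanishes at $p$. At $p'$ it is at least

$$\sum_\omega p^\partial(\omega)\,\varepsilon_\omega\ln\frac1{\varepsilon_\omega}\ge\varepsilon\ln\frac{c}{\varepsilon},$$

where $c$ is the smallest positive value of $p^\partial$. For small $\varepsilon>0$ this term dominates. □

**LEMMA 5.3.** *There is a finite union $Z$ of linear hyperplanes, including the kernels of all non-zero forms $\theta\mapsto\delta_r\theta_v$, with the following property. Each $u\in\Delta\setminus Z$ is the centre of a closed ball $O\subset\Delta\setminus Z$ for which there are $c,K,s_0>0$ such that both fields satisfy*

$$\|R(s\theta)\|\le K,\qquad\|R'(s\theta)\|\le Ke^{-cs}\qquad(\theta\in O,\ s\ge s_0).\tag{10}$$

*Here $R'$ is the Jacobian of $R$.*

**PROOF.** Consider quotients of two non-empty finite sums $\sum_jc_je^{\alpha_j(\theta)}$, with $c_j>0$ and linear forms $\alpha_j$. This class contains the positive constants and the kernel values, and it is closed under sums, products, and quotients. It therefore contains the following finite list of functions, all with values in $]0,1]$:

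- the kernel values $k_v(y|x)$ and the marginals $q_v(y)$;
- the coefficients $\mu_B$ of Lemma 5.1;
- those probabilities $p_\theta(X_{\mathrm{pa}(w)}=z\,|\,X_{\mathrm{pa}(v)}=x,X_v=y)$ that are not identically zero.

For each function fix a representation in which the forms within each sum are distinct. Let $Z$ be the union of the kernels of all non-zero differences of the forms that occur, together with the kernels named in the statement.

Let $u\in\Delta\setminus Z$, and let $f$ be on the list. Its numerator and denominator have unique forms $\alpha$ and $\alpha'$ that are maximal at $u$. Thus

$$f=C\,e^{\alpha-\alpha'}\,\frac{1+E_1}{1+E_2},$$

where $E_1,E_2$ are possibly empty sums of positive multiples of exponentials of forms that are negative at $u$. Since $f(su)\le1$ for all $s$, we have $(\alpha-\alpha')(u)\le0$. Since $u\notin Z$, either $\alpha=\alpha'$ or $(\alpha-\alpha')(u)<0$. In both cases the gradient of $f$ at $s\theta$ decays exponentially in $s$, uniformly for $\theta$ in a small ball $O$ around $u$.

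The same holds for the gradient of $k_v\ln k_v$, since $|\ln k_v|=O(s)$. It also holds for the gradient of $\ln q_v$, since $q_v$ is bounded away from zero by Lemma 5.2 (b). By (2) and Lemma 5.1, the coordinates of $R$ are polynomials in the listed functions, in the $k_v\ln k_v$, and in the $\ln q_v$. All of these are bounded at the points $s\theta$ under consideration, and the product rule gives (10). □

**PROOF OF THEOREM 3.5 (i).** Let $\theta(t)$ be a trajectory of either flow with crisp limit $p$. By Lemma 5.2, $m_p(\theta(t))\to\infty$ and $R(\theta(t))$ is bounded. Since $\frac d{dt}(e^{-t}\theta)=e^{-t}R$, the direction $u$ exists, and

$$\theta(t)=e^tu-\int_t^\infty e^{t-s}R(\theta(s))\,ds=e^tu+O(1).\tag{11}$$

From $m_p(\theta(t))=e^tm_p(u)+O(1)$ we conclude that $u\in\Delta_p$. We now prove a converse:

$$\text{For each }u\in\Delta,\text{ each of the two flows has a trajectory of the form }e^tu+O(1).\tag{12}$$

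Let $u\in\Delta_p$, take $M,K$ from Lemma 5.2 (b), and choose $T$ with $e^Tm_p(u)\ge M+2K+2$. For integers $n>T$, let $\theta^{(n)}$ be the trajectory with $\theta^{(n)}(n)=e^nu$. Follow it backwards from time $n$ to time $T$. As long as $\|\theta^{(n)}(t)-e^tu\|\le K+1$, its margin is at least $M$, and so

$$\|\theta^{(n)}(t)-e^tu\|=\Big\|\int_t^ne^{t-s}R(\theta^{(n)}(s))\,ds\Big\|\le K.$$

By continuity, this bound holds on all of $[T,n]$. A subsequence of $\theta^{(n)}(T)$ converges. By continuous dependence on initial values, the trajectory through the limit point at time $T$ satisfies the bound on $[T,\infty[$. It extends to all times by completeness, which proves (12).

Shadowing follows from (11) and (12). The rate of convergence and the maximality follow from Lemma 5.2 (a) and (c). □

**PROOF OF THEOREM 3.5 (ii).** Take $Z$ from Lemma 5.3, and fix one of the flows. By the preceding proof and Lemma 5.2 (a), the corresponding set $U$ consists of the initial points whose trajectories have a direction in $\Delta\setminus Z$. Let $W:U\to\Delta\setminus Z$ assign this direction. Shifting time by $t$ multiplies the direction by $e^t$, so $U$ is invariant. By (12), $W$ is onto. We show that it is a $C^1$-diffeomorphism.

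The rescaled trajectory $z(t):=e^{-t}\theta(t)$ satisfies $\dot z=e^{-t}R(e^tz)$. Let $W(\theta_0)=u$, and let the ball $O$ of Lemma 5.3 have radius $3\varepsilon$. Choose $T$ such that

$$e^T\ge s_0,\qquad Ke^{-T}<\varepsilon,\qquad\|z(T)-u\|<\varepsilon.$$

The last inequality persists for initial points near $\theta_0$. For these points, (10) shows that $z(t)$ stays in $O$ for $t\ge T$ and converges uniformly. Hence $U$ is open.

The Jacobian $Y(t)$ of $z(t)$ with respect to the initial point solves $\dot Y=R'(e^tz)\,Y$. For $t\ge T$, the coefficient is bounded by the integrable function $K\exp(-ce^t)$. By Gronwall's inequality, $Y(t)$ is bounded and hence converges, locally uniformly in the initial point. By Liouville's formula, the limit is invertible. Thus $W$ is a local $C^1$-diffeomorphism.

Suppose that two rescaled trajectories $z,\tilde z$ tend to the same $u\in\Delta\setminus Z$. From some time $T\ge\ln s_0$ on, both lie in $O$, and then $\|\dot z-\dot{\tilde z}\|\le K\exp(-ce^t)\|z-\tilde z\|$. Gronwall's inequality, applied backwards in time, gives

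$$\|z(T)-\tilde z(T)\|\le\mathit{const}\cdot\|z(t)-\tilde z(t)\|\longrightarrow0.$$

So $W$ is injective.

The map $\Phi:=(W^{glob})^{-1}\circ W^{loc}$ is therefore a $C^1$-diffeomorphism, and it conjugates the flows. By (11), the trajectories $\theta^l(t):=\Lambda_t\theta$ and $\theta^g(t):=\Gamma_t\Phi(\theta)$ shadow each other. Any global trajectory that shadows $\theta^l$ has the same direction $u$, and hence equals $\theta^g$.

For (5), subtract the two identities (11). The difference of the remainders is

$$R^{glob}(\theta^g)-R^{loc}(\theta^l)=\big(F^{glob}-F^{loc}\big)(\theta^g)+\big(R^{loc}(\theta^g)-R^{loc}(\theta^l)\big).$$

The first term is bounded by (3), where the marginals tend to those of $p$. The second tends to zero by (10), because the segment joining the two points at time $t$ has bounded length and eventually lies in $e^tO$. This proves (5).

For (6), formula (9) and the block structure give $\|\xi\|_G^2=\sum_v\sum_r\rho_r(\delta_r\xi_v)^2$ for $\xi\in\Theta$. Triples for which $\delta_r$ vanishes on $\Theta_v$ do not contribute. For all other triples, $\delta_ru_v\ne0$, since $u\notin Z$. Along either trajectory,

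$$\delta_rF_v^{loc}=e^t\delta_ru_v+O(1),\qquad\delta_r(F_v^{glob}-F_v^{loc})=O(1).$$

Comparing term by term gives (6), and shows that both fields are eventually non-zero. Finally, $\frac d{dt}I^V$ equals $\langle F^{glob},F^{loc}\rangle_G$ along the local trajectory and $\|F^{glob}\|_G^2$ along the global one. By (6), both are eventually positive. □

For part (iii) we study one logistic neuron whose input distribution varies. The next two lemmas use the following hypothesis.

**(H)** $\mathcal X$ is a finite set and $a:\mathcal X\to\mathbb R$ is injective. As $s\to\infty$, the distributions $\pi^s$ on $\mathcal X$ converge to a distribution $\pi^*$ whose support $S$ has at least two points. For some $c>0$ and all large $s$, we have $\pi^s(\mathcal X\setminus S)\le e^{-2cs}$.

Let $x_+$ and $x_-$ be the points of $S$ where $a$ is largest and smallest. For a function $h$ on $\mathcal X$, put $q:=\sum_x\pi^s(x)\sigma(h(x))$ and $\ell:=\ln\frac q{1-q}$.

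**LEMMA 5.4.** *Under (H) there is $\gamma>0$ such that, for all large $s$ and simultaneously for all functions $h=sa+\mathit{const}$,*

$$\min\{h(x_-),\,cs\}+\gamma\;\le\;\ell\;\le\;\max\{h(x_+),\,-cs\}-\gamma.$$

**PROOF.** Put $y:=h(x_+)$. There is $\delta>0$, depending only on $a$, such that $h\le y-\delta s$ on $S\setminus\{x_+\}$. In particular, $1-q\ge\pi^s(S)\,\sigma(-y)$.

Split $q$ into the contributions of $x_+$, of the rest of $S$, and of $\mathcal X\setminus S$. Since $\sigma(z)=e^z\sigma(-z)$, the second contribution is at most $e^{y-\delta s}(1-q)$. Hence

$$e^\ell\le\frac{\pi^s(x_+)}{\pi^s(S)}\,e^y+e^{y-\delta s}+\frac{e^{-2cs}(1+e^y)}{\pi^s(S)}.$$

Since $|S|\ge2$, we can fix $\kappa$ with $\pi^*(x_+)<\kappa<1$. For large $s$ and all $y$,

$$e^\ell\le\kappa e^y+2e^{-2cs}\le(\kappa+2e^{-cs})\,e^{\max\{y,-cs\}}.$$

This gives the upper bound. Replacing $(a,h)$ by $(-a,-h)$ gives the lower bound. □

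**LEMMA 5.5.** *Assume (H), with $s=e^t$ and $\pi^s$ continuous in $s$. Let $\dot h=h-\ell$ and $h(0)=a+b$, where $b\in\mathbb R$. Then there is $\beta\in\mathbb R$ with*

$$h(t)=e^t(a+\beta)+O(1),\qquad a(x_-)+\beta<0<a(x_+)+\beta.$$

*The map $b\mapsto\beta$ is injective.*

**PROOF.** At each time $h(t)=e^ta+\mathit{const}$, so Lemma 5.4 applies for large $t$. Put $y(t):=h(t)(x_+)$. While $y<-ce^t$, we have

$$\frac d{dt}(e^{-t}y)=-e^{-t}\ell\ge c.$$

So $y\ge-ce^t$ at some large time. In that region $\dot y=y-\ell\ge\gamma$. Hence the region is never left again, and $y\to\infty$. By symmetry, $h(t)(x_-)\to-\infty$.

Both points have positive $\pi^*$-probability, so $\ell$ is bounded. As in (11), $h(t)=e^t(a+\beta)+O(1)$. The two divergences then force the strict inequalities.

Suppose that $b<\tilde b$ give the same $\beta$. The difference $d(t):=\tilde h(t)-h(t)$ is then constant on $\mathcal X$, positive by uniqueness of solutions, and bounded. Let $X$ have distribution $\pi^s$. The derivative of $\ell$ under a constant shift of $h$ is

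$$\frac{\mathbb E[\sigma(h(X))\,\sigma(-h(X))]}{q(1-q)}=1-\frac{\mathrm{Var}\,\sigma(h(X))}{q(1-q)}.$$

For large $t$ and all shifts between $h(t)$ and $\tilde h(t)$, the values of $\sigma\circ h$ at $x_+$ and $x_-$ differ by at least $\frac12$. The variance is then at least $\frac14\pi^s(x_+)\pi^s(x_-)$, so the derivative is at most $1-c'$ for a constant $c'>0$. It follows that $\dot d\ge c'd$ for large $t$, which contradicts boundedness. □

**PROOF OF THEOREM 3.5 (iii).** Number the internal neurons $v_1,\dots,v_m$ so that parents precede their children. Let $N_j$ be the network on $\partial\cup\{v_1,\dots,v_j\}$. Local learning in $N_j$ is unaffected by the later neurons. Fix a complement of the constants in each $\mathcal H_{v_j}$, and decompose the initial value accordingly as $h_{v_j}(0)=a_j+b_j$.

We show by induction that, for almost every initial point, the trajectory in $N_j$ has a crisp limit. For $j=0$ there is nothing to prove. The exceptional sets below are defined by limits of continuous functions, so they are Borel sets and Fubini's theorem applies.

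Fix initial values for which the claim holds in $N_{j-1}$, and fix an injective $a_j$. This excludes only a null set. By part (i), $\pi_{v_j}$ converges to some $\pi^*$ with error $O(\exp(-c'e^t))$. If $v_j$ has an internal parent, that parent takes both states under $\pi^*$. Otherwise $\pi_{v_j}$ is constant, with support $\mathcal X_{v_j}$. In both cases $|S|\ge2$, so (H) holds.

By Lemma 5.5, $h_{v_j}(t)=e^t(a_j+\beta_j)+O(1)$, where $b_j\mapsto\beta_j$ is injective. For all but finitely many $b_j$, the function $a_j+\beta_j$ therefore has no zero on $\mathcal X_{v_j}$. The kernel of $v_j$ then tends to a deterministic kernel, which takes the value $1$ at $x_+\in S$ and the value $0$ at $x_-\in S$. The limit in $N_j$ is crisp, which completes the induction.

It remains to show that the direction $u=(a_j+\beta_j)_j$ almost never lies in a given hyperplane of $Z$. The equation of the hyperplane has the form

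$$\alpha(a_1,\dots,a_m)+\sum_jc_j\beta_j=0,$$

with $\alpha$ linear. If all $c_j$ vanish, this is a non-trivial linear condition on the initial point. Otherwise let $j$ be the largest index with $c_j\neq0$. The numbers $\beta_i$ with $i<j$ do not depend on $b_j$. For almost every choice of the other initial coordinates, $b_j\mapsto\beta_j$ is injective, so at most one $b_j$ satisfies the equation. Fubini's theorem completes the proof. □

The next lemma is known (DeGroot, 1959; van Opheusden et al., 2020). We include the short calculation. Let $\mathcal F_n$ be the $\sigma$-algebra generated by the rounds before round $n$, and let $\ell_{v,n}$ be the value of $\ell_v$ at $\theta_n$.

**LEMMA 5.6.** *The error $\xi_{v,n}:=\hat\ell_{v,n}-\ell_{v,n}$ satisfies $\mathbb E[\xi_{v,n}|\mathcal F_n]=0$ and $\mathbb E[\xi_{v,n}^2|\mathcal F_n]\le7$.*

**PROOF.** We condition on $\mathcal F_n$. Let $T_y$ be the number of samples before $v$ first takes state $y$, and put $L_y:=\sum_{i=1}^{T_y}1/i$. Then $\hat\ell_{v,n}=L_0-L_1$. With $z:=1-q_v(y)$ we have $\mathbb P(T_y\ge i)=z^i$. Hence

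$$\mathbb EL_y=\sum_{i\ge1}\frac{z^i}i=-\ln q_v(y),$$

$$\mathbb EL_y^2=\sum_{i\ge1}z^i\Big(\frac1{i^2}+\frac2i\sum_{j<i}\frac1j\Big)=\sum_{i\ge1}\frac{z^i}{i^2}+\ln^2q_v(y).$$

So $\mathrm{Var}\,L_y\le\pi^2/6$, and $\mathrm{Var}(L_0-L_1)\le4\pi^2/6<7$. □

**PROOF OF THEOREM 3.7.** Put $\lambda:=1+\eta$. We show by induction over the networks $N_j$ that, almost surely,

$$\theta_n=\lambda^nu+O(n)\quad\text{for some }u\text{ in the cone }\Delta\text{ of }N_j.\tag{13}$$

Assume this for $N_{j-1}$, and drop the index $v_j$. By Lemma 5.2 (a) and the argument on $|S|$ in the preceding proof, (H) holds almost surely with $a=h_0$ and $s=\lambda^n$, for a random $S$ and $c$. Also $h_n=\lambda^na+\mathit{const}$.

By Lemma 5.6, Chebyshev's inequality, and the Borel-Cantelli lemma, $|\xi_n|\le n$ for all large $n$, almost surely. By the strong law for martingale differences with bounded variances, $\sum_{i<n}\xi_i=o(n)$ almost surely.

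*Step 1: The log-odds are bounded.* Fix an outcome with these properties, take $n$ large, and put $y_n:=h_n(x_+)$. While $y_n<-c\lambda^n$, Lemma 5.4 gives

$$\lambda^{-n-1}y_{n+1}-\lambda^{-n}y_n=-\eta\lambda^{-n-1}(\ell_n+\xi_n)\ge\frac{\eta c}{2\lambda}.$$

Hence $y_n\ge-c\lambda^n$ at some large $n$. In that region, Lemma 5.4 gives

$$y_{n+1}\ge y_n+\eta\gamma-\eta\xi_n\ge-c\lambda^n-\eta n\ge-c\lambda^{n+1}.$$

So the region is never left again, and summing the first inequality shows that $y_n\to\infty$. By symmetry, $h_n(x_-)\to-\infty$. Thus $\ell_n$ is bounded. It follows that $h_\infty:=\lim\lambda^{-n}h_n$ exists and that

$$h_n=\lambda^nh_\infty+\frac\eta\lambda\sum_{i\ge n}\lambda^{n-i}(\ell_i+\xi_i)=\lambda^nh_\infty+O(n).\tag{14}$$

*Step 2: Almost surely, $h_\infty$ has no zero.* Fix $x\in\mathcal X$ and $M\in\mathbb N$. Let $\mathcal E$ be the event that $\sup_n|\ell_n|\le M$ and $h_\infty(x)=0$. It suffices to show that $\mathbb P(\mathcal E)=0$.

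Put $\zeta_n:=\sum_{i\ge n}\lambda^{n-i}\xi_i$, so that $\zeta_n=\xi_n+\lambda^{-1}\zeta_{n+1}$. By Lemma 5.6, $\mathbb E[\zeta_n^2|\mathcal F_n]\le7/(1-\lambda^{-2})$. Hence there is a constant $A$ with $\mathbb P(|\zeta_n|\le A\,|\,\mathcal F_n)\ge\frac12$ for all $n$. On $\mathcal E$, identity (14) implies

$$\Big|\zeta_n-\frac\lambda\eta h_n(x)\Big|\le M':=\frac{M\lambda}\eta\qquad\text{for all }n.\tag{15}$$

Choose $\tau_0$ with $\sum_{i\le\tau_0}1/i>M+M'+A$, and put $\delta:=\sigma(-M)^{\tau_0}$.

Suppose that $|\ell_n|\le M$ and $h_n(x)\le0$, an event in $\mathcal F_n$. With conditional probability at least $\delta$, the neuron begins round $n$ with $\tau_0$ ones, and then $\xi_n>M'+A$. Given $\mathcal F_{n+1}$, we have $|\zeta_{n+1}|\le A$ with probability at least $\frac12$. If both occur, then $\zeta_n>M'$, and (15) fails.

If $|\ell_n|\le M$ and $h_n(x)>0$, the same argument applies with zeros in place of ones. If $|\ell_n|>M$, then $\mathcal E$ has already failed. In all cases

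$$\mathbb P(\mathcal E\,|\,\mathcal F_n)\le1-\frac\delta2 .$$

By Lévy's zero-one law, the left-hand side converges almost surely to the indicator of $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$.

*Step 3: Conclusion.* By Steps 1 and 2, almost surely $h_\infty$ has no zero and $h_\infty(x_-)<0<h_\infty(x_+)$. So the limit in $N_j$ is crisp, and the direction extended by $h_\infty$ has positive margin. Together with (14), this proves (13) for $N_j$.

For $j=m$, Lemma 5.2 gives the convergence, its rate, and the maximality of the limit. By (12), there is $\theta^*$ with $\Gamma_t\theta^*=e^tu+O(1)$. Comparing this with (13) at $t=n\ln\lambda$ gives the last assertion. □

## References

Amari, S. (1998). *Natural gradient works efficiently in learning*, Neural Computation **10** 251-276.

Ay, N. (2002). *Locality of global stochastic interaction in directed acyclic networks*, Neural Computation **14** 2959-2980. Statement numbers refer to MPI MIS Leipzig Preprint 54/2001, revised March 2002.

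Ay, N. (2020). *On the locality of the natural gradient for learning in deep Bayesian networks*, Information Geometry, published online; arXiv:2005.10791.

Ay, N.; Knauf, A. (2006). *Maximizing multi-information*, Kybernetika **42** 517-538.

Ay, N.; van Oostrum, J.; Datar, A. (2025). *On the natural gradient of the evidence lower bound*, Journal of Machine Learning Research **26**; arXiv:2307.11249.

Ben-Tal, A.; Teboulle, M. (1990). *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications **139** 165-170.

Coppel, W. A. (1965). *Stability and Asymptotic Behavior of Differential Equations*, Heath: Boston.

DeGroot, M. H. (1959). *Unbiased sequential estimation for binomial populations*, Annals of Mathematical Statistics **30** 80-101.

Fujiwara, A.; Amari, S. (1995). *Gradient systems in view of information geometry*, Physica D **80** 317-327.

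Kakade, S. (2001). *A natural policy gradient*, Advances in Neural Information Processing Systems **14** 1531-1538.

Linsker, R. (1988). *Self-organization in a perceptual network*, IEEE Computer **21** 105-117.

Matúš, F. (2007). *Optimality conditions for maximizers of the information divergence from an exponential family*, Kybernetika **43** 731-746.

Neal, R. M. (1992). *Connectionist learning of belief networks*, Artificial Intelligence **56** 71-113.

Schulman, J.; Heess, N.; Weber, T.; Abbeel, P. (2015). *Gradient estimation using stochastic computation graphs*, Advances in Neural Information Processing Systems **28**.

Stewart, G. W. (1989). *On scaled projections and pseudoinverses*, Linear Algebra and its Applications **112** 189-193.

Todd, M. J. (1990). *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Operations Research **38** 1006-1018.

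van Opheusden, B.; Acerbi, L.; Ma, W. J. (2020). *Unbiased and efficient log-likelihood estimation with inverse binomial sampling*, PLoS Computational Biology **16** e1008483; arXiv:2001.03985.

Várady, C.; Volpi, R.; Malagò, L.; Ay, N. (2022). *Natural reweighted wake-sleep*, Neural Networks **155** 574-591; arXiv:2008.06687.

Wadayama, T. (2026). *Information gradient for directed acyclic graphs: a score-based framework for end-to-end mutual information maximization*, arXiv:2601.01789.

Wennekers, T.; Ay, N. (2005). *Finite state automata resulting from temporal information maximization and a temporal learning rule*, Neural Computation **17** 2258-2290.

Williams, R. J. (1992). *Simple statistical gradient-following algorithms for connectionist reinforcement learning*, Machine Learning **8** 229-256.
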